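# Sharpness of Forecast Combinations via an Entropy Power Inequality for Regularized Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the least entropy that an entropy regularized Wasserstein barycenter can have, given the entropies of the forecasts it combines. The forecasts are any finite number of distributions on $\mathbb R^d$ with finite second moments. First, we prove an entropy power inequality for the standard regularized barycenter. The formula that gives its variance for isotropic Gaussian inputs bounds its entropy power from below for all inputs, with equality only for isotropic Gaussians. Second, we find the exact bound when the entropy of the barycenter carries its own positive weight. Gaussians are always extremal if and only if this weight is at least half of the transport regularization. Below that threshold, for finite entropies and weak enough regularization, the bound is approached by mixtures of distant Gaussians and is not attained. Third, we extend the bound to the marginals of the barycenter, using conditional entropies of the inputs. Lastly, at or above the threshold, we show that a barycenter of calibrated density forecasts that matches the average forecaster's expected log score must be underconfident, provided the expected scores and entropies are finite.

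Key words: Entropy power inequality, Wasserstein barycenter, entropy regularization, density forecasting, calibration.

JEL codes: C53, C65

## 1 Introduction

This paper asks how concentrated a Wasserstein combination of density forecasts can be. Quantile averaging gives a narrower forecast than the linear pool (Lichtendahl et al., 2013), and Cumings-Menon and Shin (2020) proposed entropy regularization as a way to control its dispersion. Their analysis covers two Gaussian forecasts. For a common variance $\sigma^2$ and regularization $\gamma$, the combination has variance $\sigma^2+\gamma/2$.

Gaussian formulas were also obtained by Janati et al. (2020), Mallasto et al. (2022) and Chizat (2023). Chizat gives the entropy of the barycenter a separate weight, and shows that a weight equal to half of the transport regularization removes the leading approximation error for smooth inputs. These results leave open how much regularization smooths general forecasts at a fixed $\gamma$.

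We answer this question with dispersion measured by entropy, which is the log loss that a forecast expects for itself. We find the exact infimum of the entropy of the barycenter given the entropies of the inputs. For the rule of Cumings-Menon and Shin, the Gaussian formula is the worst case over all inputs. Writing $\mathcal E$ for entropy power, normalized to equal the variance for a Gaussian, one consequence is

$$\mathcal E(\text{barycenter})\ \ge\ \Big(\sum_i\lambda_i\sqrt{\mathcal E(p_i)}\Big)^2+\frac{\gamma}{2}.$$

In Chizat's larger family, the ratio one half turns out to be the exact point at which Gaussians stop being the worst case.

The inequality joins two classical ones. With identical inputs it is the entropy power inequality for added Gaussian noise (Stam, 1959; Costa, 1985). As $\gamma\to0$, the bound becomes the entropic Brunn–Minkowski bound associated with displacement convexity (McCann, 1997; Agueh and Carlier, 2011). Aras and Courtade (2022) link these two inequalities by maximizing entropy over a set of couplings, whereas our couplings are prescribed by the transport problem. Conforti (2019), Ripani (2019) and Tamanini (2020) study concavity of entropy and entropy power along a Schrödinger bridge between two given distributions. We are not aware of an earlier sharp entropy bound for regularized barycenters of general inputs.

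Section 2 defines the combination rule and the Gaussian benchmark. Section 3 states the main results. Section 4 derives their consequences for calibration, Section 5 evaluates the bound in an example, and Section 6 closes. The main proofs are in the Appendix.

## 2 Regularized barycenters and the sharpness of a combined forecast

Forecaster $i\in\{1,\dots,m\}$ reports a distribution $p_i$ in $\mathcal P_2(\mathbb R^d)$, the set of probability measures with finite second moments. Its mean is $\mu_i$ and its covariance matrix is $S_i$. The weights $\lambda_i>0$ sum to one, and $\bar\mu=\sum_i\lambda_i\mu_i$. We write $h$ for differential entropy with its usual sign, setting $h=-\infty$ when there is no density. Mutual information is denoted by $I(\cdot\,;\cdot)$.

### 2.1 The combination rule

For $\epsilon>0$, let

$$T_\epsilon(p,q)=\min\Big\{\tfrac12\mathbb E|X-Y|^2+\epsilon I(X;Y):\ X\sim p,\ Y\sim q\Big\}. \tag{1}$$

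For $\kappa>0$, the barycenter is

$$\bar p=\arg\min_{q\in\mathcal P_2(\mathbb R^d)}F(q),\qquad F(q)=\sum_{i=1}^m\lambda_iT_\epsilon(p_i,q)-\kappa\epsilon\,h(q). \tag{2}$$

It exists, is unique, and has a smooth positive density (Lemma 2).

The standard case is $\kappa=1$. The negative entropy of a coupling is $I(X;Y)-h(X)-h(Y)$. Hence, for inputs of finite entropy, $\kappa=1$ and $\epsilon=\gamma/2$ give the barycenter of Cumings-Menon and Shin (2020), which is the one computed by Benamou et al. (2015). General $\kappa$ gives the doubly regularized barycenter of Chizat (2023), whose debiased version is $\kappa=1/2$.

### 2.2 Entropy power

The entropy power of a distribution $p$ on $\mathbb R^k$ is

$$\mathcal E(p)=\frac1{2\pi e}\exp\big(2h(p)/k\big).$$

It equals $\sigma^2$ for $N(\mu,\sigma^2\mathrm{Id})$, and it never exceeds the average variance of the coordinates.

A user may combine joint forecasts and then report only some of the variables. To cover this, fix $1\le k\le d$ and write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. Problem (2) is invariant under rotations, so the first $k$ coordinates can stand for any $k$-dimensional subspace. Let $\bar p'$ be the corresponding marginal of $\bar p$, and put

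$$n_i=\frac1{2\pi e}\exp\big(2h(X_i'\mid X_i'')/k\big),\qquad X_i\sim p_i. \tag{3}$$

When $k=d$, we have $\bar p'=\bar p$ and $n_i=\mathcal E(p_i)$. We write $n=(n_1,\dots,n_m)$ and $n_*=\big(\sum_i\lambda_i\sqrt{n_i}\big)^2$.

### 2.3 The Gaussian benchmark

For $n\in[0,\infty)^m$, let $G_\epsilon(n)$ be the unique $s>0$ that solves

$$s=\Big(\kappa-\frac12\Big)\epsilon+\sum_{i=1}^m\lambda_i\sqrt{s\,n_i+\epsilon^2/4}. \tag{4}$$

The barycenter of the Gaussians $N(\mu_i,n_i\mathrm{Id})$ is $N(\bar\mu,G_\epsilon(n)\mathrm{Id})$. For $\kappa=1$ and $d=1$ this is Theorem 1 of Janati et al. (2020), and Lemma 3 verifies it in general. We count point masses as Gaussians.

## 3 Analytical results: The least entropy of a barycenter

Holding $\kappa$ fixed, define

$$\Phi_\epsilon(n)=\min_{\epsilon'\ge\epsilon}G_{\epsilon'}(n). \tag{5}$$

This is the smallest variance that the Gaussian formula gives at the chosen regularization or at any stronger one.

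**Theorem 1:** *Let $\epsilon,\kappa>0$ and $1\le k\le d$.*

*(i) For all $p_1,\dots,p_m\in\mathcal P_2(\mathbb R^d)$, with $n$ defined by (3),*

$$\mathcal E(\bar p')\ \ge\ \Phi_\epsilon(n). \tag{6}$$

*(ii) For every $n\in[0,\infty)^m$, $\Phi_\epsilon(n)$ is the infimum of $\mathcal E(\bar p')$ over all inputs for which the quantities in (3) are at least $n_1,\dots,n_m$.*

*(iii) For $k=d$, equality holds in (6) if and only if $p_i=N(\mu_i,n_i\mathrm{Id})$ for every $i$ and $\Phi_\epsilon(n)=G_\epsilon(n)$.*

*(iv) If $\kappa\ge1/2$, then $\Phi_\epsilon(n)=G_\epsilon(n)$, which is strictly increasing in $\epsilon$. If $\kappa<1/2$ and all $n_i>0$, there is $\epsilon^*=\epsilon^*(n)>0$ such that $\Phi_\epsilon(n)=G_\epsilon(n)$ for $\epsilon\ge\epsilon^*$ and $\Phi_\epsilon(n)=G_{\epsilon^*}(n)<G_\epsilon(n)$ for $\epsilon<\epsilon^*$.*

The proof shows that the barycenter obeys the Gaussian equations, with its Fisher information in place of the precision matrix. Two entropy bounds on the conditional laws of each optimal coupling then give

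$$\mathcal E(\bar p')\ge G_{\epsilon'}(n),\qquad \epsilon'=\epsilon\,j\,\mathcal E(\bar p'), \tag{7}$$

where $j$ is the Fisher information of $\bar p$ averaged over the first $k$ coordinates. Stam's inequality gives $\epsilon'\ge\epsilon$. In this sense, a departure from normality acts like additional regularization. Conversely, every $\epsilon'\ge\epsilon$ is approached by mixtures of distant Gaussians.

**Simple example.** Suppose that every $n_i$ equals $\nu>0$. Then

$$G_\epsilon=\frac12\Big[\nu+(2\kappa-1)\epsilon+\sqrt{\big(\nu+(2\kappa-1)\epsilon\big)^2+4\kappa(1-\kappa)\epsilon^2}\Big]. \tag{8}$$

For $\kappa=1$ this is $\nu+\epsilon$. For $\kappa<1/2$, Lemma 1 gives

$$\epsilon^*=2(1-2\kappa)\nu,\qquad \Phi_\epsilon=4\kappa(1-\kappa)\nu\quad\text{for all }\epsilon\le\epsilon^*. \tag{9}$$

**Remark 1 (on dispersion).** Theorem 1 and Lemma 1 give three explicit bounds:

$$\mathcal E(\bar p')\ge n_*+\epsilon\ \ (\kappa=1),\qquad \mathcal E(\bar p')>n_*\ \ (\kappa\ge\tfrac12),\qquad \mathcal E(\bar p')\ge4\kappa(1-\kappa)n_*\ \ (\kappa<\tfrac12). \tag{10}$$

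For identical inputs, $k=d$ and $\kappa=1$, the barycenter is $p_1*N(0,\epsilon\mathrm{Id})$. Inequality (7) is then the tangent-line form of Costa's (1985) concavity theorem. For unequal inputs and $\kappa\ge1/2$, the theorem says that the floor rises with $\epsilon$. It does not assert that the entropy of each particular barycenter does.

**Remark 2 (on the threshold).** Take $k=d$. For $\kappa\ge1/2$, isotropic Gaussians minimize the entropy of the barycenter, and the barycenter has more entropy than the weighted average of the inputs. For every $\kappa<1/2$ and every $\epsilon$, both statements fail once $\nu$ in (9) is large. By part (iii), no inputs then attain the bound. Moreover, the worst-case shrinkage factor $4\kappa(1-\kappa)$ persists as $\epsilon\to0$, although the shrinkage of fixed Gaussian inputs disappears.

**Remark 3 (on marginals).** The conditional entropies in (3) cannot be replaced by marginal entropies. Take $d=2$, $\kappa=1$ and two equally weighted forecasters. For $0<b<1/4$, apply Lemma 3 with

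$$A_\pm=b\begin{pmatrix}1&\pm2\\ \pm2&4\end{pmatrix},\qquad \epsilon J=\begin{pmatrix}1-b&0\\0&1-4b\end{pmatrix}.$$

The first coordinate of the barycenter has variance $\epsilon/(1-b)<4\epsilon/3$. Under both Gaussian inputs its variance exceeds $4b^2\epsilon/(1-4b)$, which diverges as $b\to1/4$.

The proof also gives a matrix comparison. Its equality cases include all Gaussian inputs, and therefore the setting of Theorem 1 of Cumings-Menon and Shin (2020).

**Theorem 2:** *Let $\epsilon,\kappa>0$ and $p_1,\dots,p_m\in\mathcal P_2(\mathbb R^d)$, and let $J$ be the Fisher information matrix of $\bar p$. There are matrices $0\preceq\tilde S_i\preceq S_i$ such that the barycenter of the Gaussians $g_i=N(\mu_i,\tilde S_i)$ is $g=N(\bar\mu,J^{-1})$, and*

$$\frac{\mathcal E(p_i)}{\mathcal E(\bar p)}\le\frac{\mathcal E(g_i)}{\mathcal E(g)}\qquad\text{for every }i.$$

*If all inputs are Gaussian, then $g_i=p_i$ and $g=\bar p$.*

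The next result describes the location of the barycenter and bounds its dispersion from above.

**Proposition 1:** *For inputs in $\mathcal P_2(\mathbb R^d)$ and all $\epsilon,\kappa>0$, the mean of $\bar p$ is $\bar\mu$. If $\kappa=1$, then $\mathrm{Cov}(\bar p)\preceq\sum_i\lambda_iS_i+\epsilon\,\mathrm{Id}$, and for every $\theta\in\mathbb R^d$,*

$$\log\int e^{\langle\theta,y\rangle}\,d\bar p(y)\le\sum_i\lambda_i\log\int e^{\langle\theta,x\rangle}\,dp_i(x)+\frac{\epsilon|\theta|^2}2.$$

For the standard rule on the line, with input variances $\sigma_i^2$, we thus have

$$G_{\gamma/2}(n)\ \le\ \mathcal E(\bar p)\ \le\ \mathrm{Var}(\bar p)\ \le\ \sum_i\lambda_i\sigma_i^2+\gamma/2.$$

## 4 On calibration and the strength of the regularization

Now let the forecasts and the outcome $y$ be jointly distributed, and take $k=d$. The weights are fixed, while $\epsilon$ may be chosen from past data. For a random predictive density $p$, define its expected log loss and its overconfidence by

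$$\mathrm{LS}(p)=\mathbb E[-\log p(y)],\qquad \mathrm{OC}(p)=\mathrm{LS}(p)-\mathbb E\,h(p).$$

We call $p$ calibrated if the conditional law of $y$ given $p$ is $p$. In that case $\mathrm{OC}(p)=0$. We call $p$ underconfident if $\mathrm{OC}(p)<0$.

**Corollary 1:** *Let $\kappa\ge1/2$, and suppose that the expected log losses and entropies of $p_1,\dots,p_m$ and $\bar p$ are finite. Put $\Delta=\frac d2\log\big(G_\epsilon(n)/\prod_in_i^{\lambda_i}\big)$. Then $\Delta>0$ and*

$$\sum_i\lambda_i\mathrm{OC}(p_i)-\mathrm{OC}(\bar p)\ \ge\ \Big[\sum_i\lambda_i\mathrm{LS}(p_i)-\mathrm{LS}(\bar p)\Big]+\mathbb E\Delta. \tag{11}$$

*If $\kappa=1$, then $\Delta\ge\frac d2\log(1+\epsilon/n_*)$.*

Proof: The left side of (11) equals the bracket plus $\mathbb E[h(\bar p)-\sum_i\lambda_ih(p_i)]$. Apply Theorem 1. The claims about $\Delta$ follow from Lemma 1 and $\prod_in_i^{\lambda_i}\le n_*$. □

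Suppose that the combination scores at least as well as the average forecaster. If the forecasters are calibrated, (11) shows that the combination is underconfident by at least $\mathbb E\Delta$. In particular, it cannot be the conditional law of $y$ given all the forecasts. This is an entropy counterpart of the overdispersion of the linear pool (Gneiting and Ranjan, 2013). Krüger (2024) gives related calibration failures for linear and quantile-based combinations.

Suppose instead that the combination is calibrated and scores at least as well as the average forecaster. For the standard rule, (11) then limits the regularization:

$$\frac d2\,\mathbb E\log\Big(1+\frac{\gamma}{2n_*}\Big)\le\sum_i\lambda_i\mathrm{OC}(p_i).$$

Thus a positive $\gamma$ can meet both requirements only if the forecasters are overconfident on average.

**Simple example.** Let $y$ be conditionally Gaussian with variance $\sigma_*^2$. Each forecaster reports a Gaussian with the correct mean and variance $\sigma^2<\sigma_*^2$. With $x=\sigma_*^2/\sigma^2$, each has overconfidence $(x-1)/2$. The choice $\gamma=2(\sigma_*^2-\sigma^2)$ of Cumings-Menon and Shin (2020) calibrates the combination. The gain in log score is $(x-1-\log x)/2$ and $\Delta=(\log x)/2$, so (11) is an equality.

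## 5 Numerical illustration

Cumings-Menon and Shin (2020) estimate $\gamma\approx1.3$ for U.S. inflation. Table 1 uses this value for univariate forecasts that each have entropy power one. The entries come from (8) and (9). They do not depend on the number of forecasters or their weights.

Table 1: Entropy power of the combined forecast, $\epsilon=0.65$

| $\kappa$ | Gaussian inputs | Exact lower bound | Lower bound on the change in entropy (nats) | Extremal inputs |
|---|---|---|---|---|
| 1 | 1.650 | 1.650 | 0.250 | Gaussian |
| 1/2 | 1.096 | 1.096 | 0.046 | Gaussian |
| 1/4 | 0.777 | 0.750 | −0.144 | Limit of mixtures |
| 1/14 | 0.499 | 0.265 | −0.663 | Limit of mixtures |

The standard rule adds at least a quarter of a nat to these forecasts, whatever their shapes. In the last row, a Gaussian calculation overstates the lower bound by a factor of almost two. In the last two rows, the construction in the Appendix needs only two mixture components.

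## 6 Concluding remarks

We have found the exact lower bound on the entropy of a regularized Wasserstein barycenter on $\mathbb R^d$ in terms of the entropies of its inputs. For $\kappa\ge1/2$ it is the Gaussian formula. For $\kappa<1/2$ it is the minimum of that formula over equal or stronger regularizations. The bound holds for all positive weights, so for $\kappa\ge1/2$ no estimate of the weights or of $\gamma$ can give a combination with less entropy than the sharpest input.

Two questions remain. When all inputs are discrete, the bound reduces to $\mathcal E(\bar p)\ge\kappa\epsilon$, and ensemble forecasts call for a version that uses the spacing of their members. We also have not found the exact upper bound on the entropy of the barycenter given the input variances.

## Appendix

Throughout, $\tau=\kappa\epsilon$. We use four standard facts. In the first two, $U$ is a random vector in $\mathbb R^k$ with finite second moment, and $V,W$ are random elements.

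**Fact 1.** We have $h(U\mid V)\in[-\infty,\infty)$ and $h(U\mid V,W)=h(U\mid V)-I(U;W\mid V)$. With $C=\mathbb E\,\mathrm{Cov}(U\mid V)$,

$$h(U\mid V)\le\tfrac12\log\det(2\pi eC).$$

If $C$ is invertible, equality requires that $U$ given $V$ be almost surely Gaussian with covariance $C$.

**Fact 2** (Stam, 1959; see Dembo et al., 1991). Suppose that $U$ given $V$ has a smooth positive density. Suppose also that its score, the gradient of its logarithm evaluated at $U$, has a finite unconditional second moment matrix $\Gamma$. Then

$$h(U\mid V)\ge\tfrac12\log\det(2\pi e\,\Gamma^{-1}).$$

This is Stam's inequality $\mathcal E(r)\,\mathrm{tr}\,J_r\ge k$ for a density $r$ with Fisher information matrix $J_r$, combined with a linear change of variables and the concavity of $\log\det$.

**Fact 3** (see Aras and Courtade, 2022, Lemma 10). If $q_r\to q$ weakly and the second moments are bounded, then $\limsup h(q_r)\le h(q)$.

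**Fact 4** (Rüschendorf and Thomsen, 1993; Nutz, 2021, Theorem 4.2). For $p,q\in\mathcal P_2(\mathbb R^d)$, problem (1) has a unique optimal coupling. Its density with respect to $p\otimes q$ is $\exp\{(f(x)+\tilde f(y)-|x-y|^2/2)/\epsilon\}$ for some real measurable functions $f,\tilde f$.

We begin with the Gaussian formula. Let $\alpha_\epsilon(\nu,s)$ be the nonnegative root $a$ of $sa^2+\epsilon a=\nu$, and set

$$R(\epsilon,s)=\Big(\kappa-\frac12\Big)\epsilon+\sum_i\lambda_i\sqrt{sn_i+\epsilon^2/4}-s=s\Big\{\sum_i\lambda_i\alpha_\epsilon(n_i,s)+\frac{\kappa\epsilon}s-1\Big\}. \tag{A.1}$$

**Lemma 1:** *(a) For $\epsilon>0$, the function $R(\epsilon,\cdot)$ has one positive zero $G_\epsilon(n)\ge\kappa\epsilon$. It is positive to the left of this zero and negative to the right. The function $G$ is continuous and increasing in each $n_i$, and it satisfies*

$$G_{c\epsilon}(cn)=cG_\epsilon(n)\ \ (c>0),\qquad G_\epsilon(n)\ge G_\epsilon(n_*,\dots,n_*),\qquad \lim_{\epsilon\to0}G_\epsilon(n)=n_*.$$

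*(b) If $\kappa\ge1/2$, then $G_\epsilon(n)$ is strictly increasing in $\epsilon$.*

*(c) If $\kappa<1/2$ and all $n_i>0$, then $G_\epsilon(n)$ is strictly decreasing on $(0,\epsilon^*]$ and strictly increasing on $[\epsilon^*,\infty)$, for some $\epsilon^*>0$.*

*(d) Formulas (8) and (9) hold.*

Proof: (a) The expression in braces in (A.1) decreases strictly from $+\infty$ to $-1$ as $s$ increases, and it is nonnegative at $s=\kappa\epsilon$. This gives the zero and the sign pattern. Continuity, monotonicity and homogeneity follow from the corresponding properties of $R$. Convexity of the Euclidean norm gives

$$\sum_i\lambda_i\sqrt{sn_i+\epsilon^2/4}\ge\sqrt{sn_*+\epsilon^2/4},$$

which proves the comparison. The limit follows from the signs of $R(0,s)=\sqrt{sn_*}-s$. Since $G_\epsilon\to\infty$ as $\epsilon\to\infty$, the minimum in (5) is attained.

(b) In this case $R(\cdot,s)$ is strictly increasing.

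(c) In this case $R(\cdot,s)$ is strictly convex. Take $\epsilon_1<\epsilon_2<\epsilon_3$ and $s=\max(G_{\epsilon_1},G_{\epsilon_3})$. Then $R(\epsilon_1,s)\le0$ and $R(\epsilon_3,s)\le0$, so $R(\epsilon_2,s)<0$ and $G_{\epsilon_2}<s$. Thus $G$ is strictly quasiconvex in $\epsilon$. Also, $R(0,n_*)=0$ and $\partial_\epsilon R(0,n_*)=\kappa-1/2<0$, so $G_\epsilon<n_*$ for small $\epsilon$. Hence $G$ has a unique minimizer $\epsilon^*>0$ and is strictly monotone on each side of it.

(d) Put $s=G_\epsilon$ and $u=\epsilon/s$. By (A.1), $\alpha_\epsilon(\nu,s)=1-\kappa u$, and so

$$\nu/s=(1-\kappa u)\big(1+(1-\kappa)u\big).$$

The root with $s\ge\kappa\epsilon$ is (8). For $\kappa<1/2$, the right side has maximum $1/(4\kappa(1-\kappa))$, attained at $u=(1-2\kappa)/(2\kappa(1-\kappa))<1/\kappa$. This gives (9). □

The next lemma describes the barycenter. On a compact domain, the density formula (A.3) is Theorem 2.5 of Chizat (2023). Carlier et al. (2021) bound the Fisher information of barycenters with unregularized transport costs.

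**Lemma 2:** *$F$ has a unique minimizer $\bar p$. Every minimizing sequence has bounded second moments and converges weakly to $\bar p$. Let $(X_i,Y)$ be the optimal coupling of $p_i$ and $\bar p$. There are measures $w_i$ such that the functions $\Psi_i(y)=\epsilon\log\int e^{\langle x,y\rangle/\epsilon}w_i(dx)$ are finite and smooth on $\mathbb R^d$, and*

$$\mathrm{Law}(X_i\mid Y=y)=e^{(\langle x,y\rangle-\Psi_i(y))/\epsilon}\,w_i(dx), \tag{A.2}$$

$$\bar p(y)\propto\exp\Big\{\Big(\sum_i\lambda_i\Psi_i(y)-|y|^2/2\Big)/\tau\Big\}. \tag{A.3}$$

*Put $\xi=\nabla\log\bar p(Y)$, $M_i=\mathbb E[X_i\mid Y]$, $J=\mathbb E[\xi\xi^\top]$ and $A_i=\epsilon^{-1}\mathbb E\,\mathrm{Cov}(X_i\mid Y)$. Then $J$ is finite and positive definite, and*

$$\sum_i\lambda_iM_i=Y+\tau\xi,\qquad \mathbb E\xi=0,\qquad \mathbb E[Y\xi^\top]=-\mathrm{Id},\qquad \mathbb E[M_i\xi^\top]=-A_i, \tag{A.4}$$

$$\sum_i\lambda_iA_i+\tau J=\mathrm{Id}. \tag{A.5}$$

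Proof: $F$ is finite at any nondegenerate Gaussian. The transport cost grows linearly in the second moment of $q$, while $h(q)$ grows at most logarithmically in it. Hence minimizing sequences have bounded second moments, and their optimal couplings are tight. The quadratic cost and mutual information are weakly lower semicontinuous. Together with Fact 3, this shows that every limit point is a minimizer. Joint convexity of relative entropy makes $T_\epsilon(p_i,\cdot)$ convex, and $-h$ is strictly convex where finite. So the minimizer is unique. It has finite entropy and therefore a density.

With $f_i$ from Fact 4, put $w_i(dx)=e^{(f_i(x)-|x|^2/2)/\epsilon}p_i(dx)$. The marginal constraint shows that $\Psi_i$ is finite $\bar p$-almost everywhere and that (A.2) holds there. Each $\Psi_i$ is convex with values in $(-\infty,\infty]$.

Let $\Psi=\sum_i\lambda_i\Psi_i$, and let $\Omega$ be the interior of the convex set $\{\Psi<\infty\}$. The boundary of a convex set is Lebesgue null, so $\bar p(\Omega)=1$. On $\Omega$, each $\Psi_i$ is smooth and

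$$\nabla\Psi_i(y)=\mathbb E[X_i\mid Y=y],\qquad \nabla^2\Psi_i(y)=\epsilon^{-1}\mathrm{Cov}(X_i\mid Y=y). \tag{A.6}$$

Take a smooth compactly supported vector field $v$, and replace $Y$ by $Y+tv(Y)$. For small $|t|$ this is a diffeomorphism. It preserves each mutual information and adds $\mathbb E\log\det(\mathrm{Id}+t\nabla v(Y))$ to the entropy. Optimality at $t=0$ gives

$$\mathbb E\langle Y-\nabla\Psi(Y),v(Y)\rangle=\tau\,\mathbb E\,\mathrm{div}\,v(Y).$$

Therefore $\tau\nabla\bar p=(\nabla\Psi-y)\bar p$ in the sense of distributions on $\mathbb R^d$, with the right side equal to zero off $\Omega$. By (A.6), $\nabla\Psi(Y)-Y$ is square integrable. Hence $\bar p\in W^{1,1}(\mathbb R^d)$. Since $\Omega$ is connected, (A.3) holds almost everywhere on $\Omega$.

We now show that $\Omega=\mathbb R^d$. Let $B$ be a ball that meets $\Omega$. The convex function $\Psi$ has an affine minorant, so $\bar p\ge c>0$ almost everywhere on $B\cap\Omega$, for some $c$. Then $\min(\bar p,c)=c\mathbf 1_\Omega$ belongs to $W^{1,1}(B)$. The gradient of a Sobolev function vanishes almost everywhere on each level set, so this function is constant on $B$. Thus $\Omega$ has full measure in every such ball. Being open and convex, it is all of $\mathbb R^d$.

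This proves (A.3), the first identity in (A.4), and the finiteness of $J$. If $u$ is a smooth vector field with $u(Y)\in L^2$ and $\nabla u(Y)\in L^1$, then

$$\mathbb E[u(Y)\xi^\top]=-\mathbb E\nabla u(Y).$$

To see this, integrate by parts against a smooth cutoff $\chi(y/r)$ and let $r\to\infty$. The identity applies to constants, to $u(y)=y$, and, by (A.6), to $u=\nabla\Psi_i$. These choices give the rest of (A.4). The relation $\mathbb E[Y\xi^\top]=-\mathrm{Id}$ shows that $J$ is invertible. Multiplying the first identity in (A.4) by $\xi^\top$ and taking expectations gives (A.5). □

Conversely, every solution of (A.5) describes a Gaussian barycenter.

**Lemma 3:** *Let $J\succ0$ and $A_i\succeq0$ be any matrices satisfying (A.5). Then the barycenter of $g_i=N(\mu_i,\,A_iJ^{-1}A_i+\epsilon A_i)$ is $g=N(\bar\mu,J^{-1})$. In particular, the barycenter of $N(\mu_i,n_i\mathrm{Id})$ is $N(\bar\mu,G_\epsilon(n)\mathrm{Id})$.*

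Proof: Translating each input by $\mu_i$ and $q$ by $\bar\mu$ changes $F$ by a constant, so assume $\mu_i=0$. Let $w_i^y=N(A_iy,\epsilon A_i)$. Its density with respect to $w_i^0$ is $\exp\{(\langle x,y\rangle-\frac12\langle y,A_iy\rangle)/\epsilon\}$. The Gaussians $g_i$ and $w_i^0$ have the same support, so $c_i=\mathrm{KL}(g_i\,\|\,w_i^0)$ is finite.

For any coupling of $X\sim g_i$ and $Y\sim q\in\mathcal P_2(\mathbb R^d)$,

$$0\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid Y)\,\|\,w_i^Y\big)=I(X;Y)+c_i-\epsilon^{-1}\mathbb E\big[\langle X,Y\rangle-\tfrac12\langle Y,A_iY\rangle\big].$$

Averaging over $i$ and using (A.5), we obtain constants $C,C'$ such that

$$F(q)\ge C+\tfrac\tau2\mathbb E\langle Y,JY\rangle-\tau h(q)=C'+\tau\,\mathrm{KL}(q\,\|\,g).$$

Equality holds at $q=g$, because $Y\sim g$ and $X\mid Y\sim w_i^Y$ imply $X\sim g_i$. For the last claim, take $s=G_\epsilon(n)$, $J=s^{-1}\mathrm{Id}$ and $A_i=\alpha_\epsilon(n_i,s)\mathrm{Id}$. □

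The following lemma is the main step. Applying classical inequalities to the two conditional laws of an entropic coupling is an idea also used by Chewi and Pooladian (2023), who bound covariances for log-concave marginals. Here we bound entropies, and no log-concavity is needed.

**Lemma 4:** *In the setting of Lemma 2, let $A_i'$ and $J'$ be the upper left $k\times k$ blocks of $A_i$ and $J$. Then*

$$\mathcal E(\bar p')\ge(\det J')^{-1/k},\qquad n_i\le\mathcal E(\bar p')\,\big[\det A_i'\,\det(A_i'+\epsilon J')\big]^{1/k}. \tag{A.7}$$

*If $k=d$, $n_i>0$ and the second inequality is an equality, then $X_i$ given $Y$ is almost surely Gaussian with covariance $\epsilon A_i$.*

Proof: The score of $Y'$ given $Y''$ is $\xi'$. Fact 2 and $h(Y')\ge h(Y'\mid Y'')$ give the first inequality. In particular, $h(Y')$ is finite.

We now drop the index $i$. By (A.2), the density of $Y$ given $X=x$ is proportional to $\bar p(y)e^{(\langle x,y\rangle-\Psi_i(y))/\epsilon}$. Hence the score of $Y'$ given $(X,Y'')$ is

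$$\xi'+(X'-M')/\epsilon.$$

The second summand has conditional mean zero given $Y$, and the first is a function of $Y$. The second moment matrix of the score is therefore $J'+A'/\epsilon$. Fact 2 gives

$$h(Y'\mid X)\ge h(Y'\mid X,Y'')\ge\tfrac12\log\det\big(2\pi e\,(J'+A'/\epsilon)^{-1}\big).$$

Consequently,

$$I(X';Y'\mid X'')\le I(X;Y')\le h(Y')-\tfrac12\log\det\big(2\pi e\,(J'+A'/\epsilon)^{-1}\big)<\infty. \tag{A.8}$$

Next, $\langle x,y\rangle=\langle x',y'\rangle+\langle x'',y''\rangle$. So the density of $(X,Y)$ with respect to $p_i(dx)\,dy$ is a function of $(x',x'',y')$ times a function of $(x'',y',y'')$. It follows that $X'$ and $Y''$ are independent given $(X'',Y')$. By Fact 1,

$$h(X'\mid X'',Y')=h(X'\mid X'',Y)\le h(X'\mid Y)\le\tfrac12\log\det(2\pi e\,\epsilon A'). \tag{A.9}$$

Adding (A.8) and (A.9) gives

$$h(X'\mid X'')\le h(Y')+\tfrac12\log\det A'+\tfrac12\log\det(A'+\epsilon J'),$$

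which is the second inequality in (A.7). If $k=d$ and $n_i>0$, equality forces equality in (A.9). The last claim then follows from Fact 1. □

**Proof of Theorem 1:** Part (iv) is Lemma 1(b) and (c).

*Part (i).* Put $s=\mathcal E(\bar p')$, $a_i=\mathrm{tr}A_i'/k$, $j=\mathrm{tr}J'/k$ and $\epsilon'=\epsilon js$. Apply the arithmetic-geometric mean inequality to the determinants in (A.7), and take the trace of the upper left block of (A.5). This gives

$$\epsilon'\ge\epsilon,\qquad n_i\le sa_i^2+\epsilon'a_i,\qquad \sum_i\lambda_ia_i+\frac{\kappa\epsilon'}s=1. \tag{A.10}$$

The middle inequality says that $a_i\ge\alpha_{\epsilon'}(n_i,s)$. Hence $R(\epsilon',s)\le0$ by (A.1). Lemma 1 gives $s\ge G_{\epsilon'}(n)\ge\Phi_\epsilon(n)$, which proves (7) and (6).

*Part (iii).* The stated conditions give equality by Lemma 3. Conversely, suppose that $k=d$ and $s=\Phi_\epsilon(n)$. Then $s=G_{\epsilon'}(n)$, so the middle inequality in (A.10) is an equality for every $i$.

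If $n_i=0$, this forces $a_i=0$, and so $\mathrm{Cov}(X_i\mid Y)=0$. If $n_i>0$, equality in the arithmetic-geometric mean inequality gives $A_i=a_i\mathrm{Id}$, and the equality case of Lemma 4 applies. In both cases, $X_i$ given $Y$ is Gaussian with covariance $\epsilon a_i\mathrm{Id}$.

By (A.6) and continuity, $\nabla^2\Psi_i=a_i\mathrm{Id}$ everywhere. Then (A.3) shows that $Y$ is an isotropic Gaussian. Each $X_i$ is a constant plus $a_iY$ plus independent isotropic Gaussian noise. Thus $p_i=N(\mu_i,n_i\mathrm{Id})$, and Lemma 3 gives $s=G_\epsilon(n)$.

*Part (ii).* Since $\Phi_\epsilon$ is nondecreasing in $n$, part (i) shows that the infimum is at least $\Phi_\epsilon(n)$.

For the reverse inequality, we first reduce to $k=d$. If $X'$ and $X''$ are independent, then $I(X;Y)\ge I(X';Y')+I(X'';Y'')$. Also, $h(Y)\le h(Y')+h(Y'')$. Both are equalities for product couplings. Hence the barycenter of product inputs is the product of the barycenters. An example on $\mathbb R^k$ therefore extends to $\mathbb R^d$ by appending independent standard Gaussian coordinates.

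It now suffices to prove the following claim. *For $n\in(0,\infty)^m$ and $\epsilon'\ge\epsilon$, there are inputs $p_i^r$ with barycenters $\bar p^r$ such that, as $r\to\infty$,*

$$\mathcal E(p_i^r)\to n_i,\qquad \limsup\mathcal E(\bar p^r)\le G_{\epsilon'}(n). \tag{A.11}$$

Indeed, we can apply the claim to $(n_i+\delta)_i$, with $\epsilon'$ attaining the minimum in (5) for $n$, and then let $\delta\to0$.

The construction uses separated Gaussian mixtures, which also arise in the stability theory of the logarithmic Sobolev inequality (Eldan et al., 2020). Put $c=\epsilon'/\epsilon\ge1$ and $g_i=N(0,(n_i/c)\mathrm{Id})$, and let $F^0$ be the objective (2) for these inputs. By Lemmas 1 and 3, its minimizer $g$ has $\mathcal E(g)=G_{\epsilon'}(n)/c$.

Choose a probability vector $\omega$ on $\{1,\dots,L\}$ with Shannon entropy $H=\frac d2\log c$. Put $z_\ell=r\ell e_1$, where $e_1$ is the first coordinate vector. Let $p_i^r$ be the law of $Z_i+z_{K_i}$, where $Z_i\sim g_i$ and $K_i\sim\omega$ are independent. Let $F^r$ be the objective for these inputs.

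If $Z$ is a fixed nondegenerate Gaussian vector independent of $K\sim\omega$, the center nearest to $Z+z_K$ identifies $K$ with probability tending to one. Therefore

$$h(Z+z_K)=h(Z)+I(K;Z+z_K)\to h(Z)+H. \tag{A.12}$$

This gives $\mathcal E(p_i^r)\to n_i$.

To bound $\min F^r$ from above, take the optimal couplings for $F^0$ and shift both members of each by the same independent $z_K$. The quadratic costs do not change, and each mutual information rises by at most $H$. By (A.12),

$$\min F^r\le F^0(g)+(\epsilon-\tau)H+o(1). \tag{A.13}$$

To bound it from below, let $(X_i,Y)$ be optimal for $F^r$. Write $X_i=Z_i+z_{K_i}$, with $(Z_i,K_i)$ conditionally independent of $Y$ given $X_i$. Let $\hat K$ index the center nearest to $Y$, and put $\tilde Y=Y-z_{\hat K}$. With $H(\hat K)$ the Shannon entropy of $\hat K$,

$$|\tilde Y|\le|Y-z_{K_i}|\le|X_i-Y|+|Z_i|,\qquad h(Y)=h(\tilde Y\mid\hat K)+H(\hat K)\le h(\tilde Y)+H(\hat K). \tag{A.14}$$

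Let $D_r=\sum_i\lambda_i\mathbb E|X_i-Y|^2$. By (A.14) and Fact 1, $h(Y)\le C+\frac d2\log(1+D_r)$ with $C$ independent of $r$. Since $\min F^r\ge D_r/2-\tau h(Y)$, (A.13) shows that $D_r$ is bounded.

On the event $B_i=\{\hat K\ne K_i\}$ we have $|Y-z_{K_i}|\ge r/2$. Hence $\mathbb P(B_i)\to0$ by (A.14) and Markov's inequality. It follows that $H(\hat K)\to H$ and $I(K_i;\hat K)\to H$.

Off $B_i$, we have $Z_i-\tilde Y=X_i-Y$. On $B_i$, (A.14) gives $|Z_i-\tilde Y|\le|X_i-Y|+2|Z_i|$. The law of $Z_i$ does not depend on $r$, so $\mathbb E[|Z_i|^2\mathbf 1_{B_i}]\to0$. As $D_r$ is bounded,

$$\mathbb E|Z_i-\tilde Y|^2\le\mathbb E|X_i-Y|^2+o(1).$$

Since $Z_i$ and $K_i$ are independent,

$$I(X_i;Y)=I(Z_i,K_i;Y)\ge I(Z_i;Y)+I(K_i;Y)\ge I(Z_i;\tilde Y)+H-o(1).$$

Combining these estimates with (A.14) yields

$$\min F^r\ge F^0(\mathrm{Law}\,\tilde Y)+(\epsilon-\tau)H-o(1).$$

Comparison with (A.13) shows that the laws of $\tilde Y$ form a minimizing sequence for $F^0$. Lemma 2 and Fact 3 give $\limsup h(\tilde Y)\le h(g)$. By (A.14), $\limsup h(Y)\le h(g)+H$. Thus $\limsup\mathcal E(\bar p^r)\le c\,\mathcal E(g)=G_{\epsilon'}(n)$, which proves (A.11). □

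**Proof of Theorem 2:** Take $A_i$ and $J$ from Lemma 2, and put

$$\tilde S_i=A_iJ^{-1}A_i+\epsilon A_i=A_iJ^{-1}(A_i+\epsilon J).$$

By Lemma 3, the barycenter of the $g_i$ is $g$. The identity $S_i=\mathrm{Cov}(M_i)+\epsilon A_i$ and (A.4) give

$$S_i-\tilde S_i=\mathrm{Cov}\big(M_i+A_iJ^{-1}\xi\big)\succeq0. \tag{A.15}$$

Also, $\mathcal E(g_i)/\mathcal E(g)=[\det A_i\det(A_i+\epsilon J)]^{1/d}$. The entropy comparison is therefore Lemma 4 with $k=d$.

Now suppose that the inputs are Gaussian. Replace each $(X_i,Y)$ by the Gaussian pair with the same mean and covariance. This preserves the law of $X_i$ and the quadratic cost, and it does not lower $h(Y)$. It also does not lower $h(X_i\mid Y)$, computed on the affine support of $p_i$, so it does not raise $I(X_i;Y)$. By uniqueness of the barycenter and of the optimal couplings, each $(X_i,Y)$ was already Gaussian. Then $M_i$ and $\xi$ are affine in $Y$, with slopes $A_i$ and $-J$. The right side of (A.15) vanishes, so $g_i=p_i$ and $g=\bar p$. □

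**Proof of Proposition 1:** Taking expectations in the first identity of (A.4) gives the mean. Let $\kappa=1$. By convexity, (A.4) and (A.5),

$$\sum_i\lambda_iS_i\succeq\mathrm{Cov}(Y+\epsilon\xi)+\epsilon\sum_i\lambda_iA_i=\big(\mathrm{Cov}(Y)-2\epsilon\,\mathrm{Id}+\epsilon^2J\big)+\big(\epsilon\,\mathrm{Id}-\epsilon^2J\big).$$

This is the covariance bound. By (A.2),

$$\mathbb E\big[e^{\langle\theta,X_i\rangle}\mid Y\big]=e^{(\Psi_i(Y+\epsilon\theta)-\Psi_i(Y))/\epsilon}.$$

Hölder's inequality and (A.3) then give

$$\prod_i\big(\mathbb Ee^{\langle\theta,X_i\rangle}\big)^{\lambda_i}\ge\int\bar p(y+\epsilon\theta)\,e^{\langle\theta,y\rangle+\epsilon|\theta|^2/2}\,dy=e^{-\epsilon|\theta|^2/2}\,\mathbb Ee^{\langle\theta,Y\rangle}.$$

□
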